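# A complexity dichotomy for linearly coupled systems of variational inequalities in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify systems of variational inequalities on bounded closed convex sets that are coupled by a fixed real matrix. When the mappings are Lipschitz gradients of convex functions, polynomially many evaluations suffice for approximate solution if and only if every irreducible block of the matrix has a monotone or a one-sided concave potential structure. Otherwise every randomized method needs a stretched-exponential number of evaluations. For Lipschitz monotone mappings, only the monotone structure remains tractable.

For Verma's two-step system, with step sizes $\lambda,\mu$ and mappings that are $1/L_i$-cocoercive on the whole space, the exact boundary is $\lambda L_1+\mu L_2=4$. Up to this value, solutions exist on bounded sets and a projection method converges strongly with residual $O(1/n)$. Beyond it, a fixed accuracy can require exponentially many evaluations in the dimension, and in infinite dimensions approximate solutions may fail to exist.

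**MSC:** 90C33; 65K15; 47J20; 68Q17

**Keywords:** systems of variational inequalities; projection methods; cocoercive mappings; diagonal stability; oracle complexity

## 1 Introduction

Since the work of Verma [1], many sufficient conditions have been found for projection methods to solve systems of variational inequalities; see, for example, [2–4]. Most of them make every step of the method nonexpansive. Ke and Ma [3] allow one step to expand, provided that the other contracts enough to compensate. This raises the question of which couplings can be handled by any efficient method. We answer it for all fixed scalar linear couplings.

In what follows, $H$ is a real Hilbert space and $P_C$ is the metric projection onto a nonempty closed convex set $C$. Fix a real $m\times m$ matrix $Q=(q_{ij})$. Given nonempty bounded closed convex sets $C_i\subset H$ and monotone mappings $F_i:H\to H$, the problem is to find $x_i\in C_i$ such that

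$$\Big\langle F_ix_i+\sum_{j=1}^m q_{ij}x_j,\ z-x_i\Big\rangle\ge0,\qquad \forall z\in C_i,\quad i=1,\dots,m. \tag{1.1}$$

The following problems have this structure.

(1) If $m=1$ and $Q=0$, then (1.1) is the classical monotone variational inequality.

(2) If the $F_i$ are gradients, then (1.1) is the first-order equilibrium condition of a network game with bilinear interactions; compare [5].

(3) If $F_i=0$ and $I-Q$ is the cyclic shift, then (1.1) describes the cycles of periodic projections [6, 7].

(4) Verma's system, which is problem (1.7) of [3], asks for $x,y\in C$ with

$$x=P_C(y-\lambda T_1y),\qquad y=P_C(x-\mu T_2x). \tag{1.2}$$

Let $T_i$ be $1/L_i$-cocoercive, and put $a=\lambda L_1$ and $b=\mu L_2$. In the variables $(x,y,\lambda T_1y,\mu T_2x)$, this system consists of four monotone, possibly set-valued, relations coupled by

$$Q_{a,b}=\begin{pmatrix}1&-1&1&0\\-1&1&0&1\\0&-1&1/a&0\\-1&0&0&1/b\end{pmatrix}. \tag{1.3}$$

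Two structures are known to make (1.1) tractable. One is monotonicity after weighting the inequalities, which goes back to Rosen [8]. The other is a weighted potential [9] or, more generally, a saddle function that is concave in the maximizing variables [10]. Theorem 3.1 shows that, for Lipschitz gradients accessed through their values, the only tractable matrices are those whose irreducible blocks have one of these two structures.

For (1.2) with cocoercive mappings, the usual range is $a,b<2$ [4]. Composition rules for conically averaged mappings [11] allow one step to be somewhat longer. Theorem 3.2 shows that, for mappings defined on all of $H$, the exact range is $a+b\le4$. Its positive part uses a product-space formulation in the spirit of [7]. Corollary 3.2 shows that no positive step sizes are safe for merely monotone Lipschitz mappings.

Earlier hardness results concern particular families of games. Cai and Daskalakis [12] treat networks that mix zero-sum and coordination edges, and [13, 14] treat nonconvex-nonconcave min-max problems. Our Lemma 2.3 is a smooth version of the path construction of Hirsch, Papadimitriou and Vavasis [15]. See [16, 17] for randomized and Euclidean versions, and [18] for the infinite-dimensional phenomenon. Lemma 2.4 adapts the min-max lower bound of [14] and the device introduced in [13]. We prove both lemmas in the form needed here. The new step is to embed these hard problems in every matrix outside the two tractable classes.

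## 2 Preliminaries

This section contains the definitions, two hard model problems, and the lemma that embeds them in (1.1). Constants in $O(\cdot)$ may depend on $Q$, but never on the dimension. We fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

**Definition 2.1** A mapping $T$ is *monotone* if $\langle Tx-Ty,x-y\rangle\ge0$ for all $x,y$. It is *$1/L$-cocoercive* if this inner product is at least $\|Tx-Ty\|^2/L$.

Every $L$-Lipschitz gradient of a convex function on $H$ is $1/L$-cocoercive, by the Baillon–Haddad theorem.

**Definition 2.2** A point $x\in K$ is an *$\varepsilon$-solution* of $\mathrm{VI}(\Phi,K)$ if

$$\langle\Phi(x),x-z\rangle\le\varepsilon,\qquad\forall z\in K.$$

For (1.1) we take $K=\prod_iC_i$ and $\Phi_i(x)=F_ix_i+\sum_jq_{ij}x_j$. A *monotone instance of size* $L\ge1$ has each $C_i$ in the ball of radius $L$ about $0$, and each $F_i$ monotone and $L$-Lipschitz with $\|F_i0\|\le L$. It is a *gradient instance* if each $F_i$ is the gradient of a convex function.

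To *test* a variable means to take a point $z$ that differs from $x$ in that variable only. Multiplying the components $\Phi_i$ by positive weights changes the least admissible $\varepsilon$ by a factor between the smallest and the largest weight.

An algorithm knows the matrix and the sets, but learns about the mappings only by evaluating them. It may be randomized, and all other computation is free. It must succeed on every instance with probability at least $1/2$.

**Definition 2.3** The *blocks* of $Q$ are its principal submatrices on the strongly connected components of the graph with arcs $i\to j$ for $q_{ij}\ne0$. A square matrix $A$ is

(1) *diagonally stable* if $DA+A^{\mathsf T}D$ is positive definite for some positive diagonal matrix $D$;

(2) of *type M* if $DA+A^{\mathsf T}D$ is positive semidefinite for some positive diagonal matrix $D$;

(3) *symmetrizable* if $DA$ is symmetric for some invertible matrix $D=\operatorname{diag}(d_i)$;

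(4) of *type P* if $D$ in (3) can be chosen so that the principal submatrix of $DA$ on $\{i:d_i<0\}$ is empty or negative semidefinite.

**Lemma 2.1** [19] *If $A$ is not diagonally stable, there is a nonzero positive semidefinite matrix $G$ with $\sum_jA_{ij}G_{ij}\le0$ for all $i$. The converse also holds.*

**Definition 2.4** An index is a *pivot* of $Q$ if, for some $t>0$, it belongs to a minimal set $\mathcal I$ for which the principal submatrix $Q_{\mathcal I}+tI$ is not diagonally stable. A *walk* is a sequence $i_0,\dots,i_\ell$, with $\ell\ge1$, whose consecutive terms are distinct. Its forward and backward products are

$$\Pi=\prod_{j=1}^{\ell}q_{i_{j-1}i_j},\qquad \Pi'=\prod_{j=1}^{\ell}q_{i_ji_{j-1}}.$$

**Lemma 2.2** *Let $Q$ consist of a single block.*

(1) *If $Q$ is not of type M, it has a pivot.*

(2) *If $Q$ is not symmetrizable, every index is the start of a closed walk with $\Pi\ne\Pi'$.*

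(3) *If $Q$ is symmetrizable but not of type P, two distinct pivots are joined by a walk with $\Pi\Pi'<0$.*

*Proof* (1) Suppose that $Q+tI$ is diagonally stable for every $t>0$. Normalize the weights to have sum one and pass to a limit as $t\to0$. This gives a nonzero diagonal matrix $D\ge0$ with $DQ+Q^{\mathsf T}D$ positive semidefinite. If $d_i=0$, the $i$th row of this matrix vanishes, so $d_jq_{ji}=0$ for all $j$. Thus no arc leaves the support of $D$. Strong connectivity gives $D>0$, so $Q$ is of type M.

(2) Suppose that $\Pi=\Pi'$ for all closed walks starting at $o$. Every arc $i\to j$ with $i\ne j$ lies on such a walk with $\Pi\ne0$, so $q_{ji}\ne0$. Put $d_o=1$, and put $d_j=\Pi/\Pi'$ for any walk from $o$ to $j$ with $\Pi\ne0$. Joining one such walk to the reverse of another shows that $d_j$ is well defined. Appending an arc gives $d_iq_{ij}=d_jq_{ji}$, so $Q$ is symmetrizable.

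(3) Let $DQ$ be symmetric, and let $\mathcal I_\pm=\{i:\pm d_i>0\}$. Neither $D$ nor $-D$ satisfies Definition 2.3(4). Hence both symmetric matrices $(|D|Q)_{\mathcal I_\pm}$ have a negative eigenvalue, and so do $Q_{\mathcal I_\pm}$. Each of the two sets therefore contains a pivot, say $o$ and $o'$. A walk from $o$ to $o'$ with $\Pi\ne0$ satisfies $d_o\Pi=d_{o'}\Pi'$. □

**Lemma 2.3** *There are absolute constants $\varepsilon_0,c>0$ and $\Lambda\ge1$ with the following property. For every large $k$ there is a family $\mathcal H_k$ of smooth mappings $h$ from $E=\mathbb R^k$ into its unit ball such that $V=I-h$ satisfies $\|DV\|,\|D^2V\|\le\Lambda$. Finding a point with $\|V(x)\|\le\varepsilon_0$ requires $e^{ck}$ queries, even if a query at $x$ reveals $h$ on the ball of radius $1/10$ about $x$.*

*If $E$ is infinite-dimensional, there is such a mapping with $\|V\|>\varepsilon_0$ everywhere.*

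*Proof* Take unit vectors $w_0,\dots,w_N$ with $|\langle w_i,w_j\rangle|\le1/100$ for $i\ne j$. Parametrize the polygonal path $\Gamma$ through them by

$$\zeta(t)=w_i+\sigma(t-i)(w_{i+1}-w_i),\qquad i\le t\le i+1,$$

and extend $\zeta$ constantly outside $[0,N]$. Let $U_i$ be the open $1/100$-neighborhood of $[w_i,w_{i+1}]$. For $x\in U_i$,

$$\max\{\langle x,w_i\rangle,\langle x,w_{i+1}\rangle\}>0.48,\qquad |\langle x,w_j\rangle|\le0.02\quad(j\ne i,i+1). \tag{2.1}$$

Consequently the function

$$t(x)=\frac{\sum_jj\,\sigma(10\langle x,w_j\rangle-1)}{\sum_j\sigma(10\langle x,w_j\rangle-1)}$$

maps $U_i$ into $[i,i+1]$ and has uniformly bounded first and second derivatives there.

Divide every segment into $2000$ equal parts, let $Z$ be the set of their endpoints, and put

$$\chi(x)=1-\prod_{z\in Z}\sigma\big(10^5\|x-z\|^2-1\big).$$

Then $\chi=1$ within distance $\varepsilon_0=1/1000$ of $\Gamma$, and $\chi=0$ at distance at least $1/200$. Near any point only a bounded number of factors differ from $1$. Define

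$$h=w_0+\sigma(2\chi)\big[\zeta\big(t-3+6\sigma(2\chi-1)\big)-w_0\big]$$

on $\bigcup_iU_i$, and $h=w_0$ elsewhere. This mapping takes values in the unit ball and satisfies the derivative bounds.

Suppose that $\|h(x)-x\|\le\varepsilon_0$. If $h(x)\notin\Gamma$, then $0<\chi(x)<1/2$ and $t(x)>3$. With $x\in U_i$, this gives $h(x)\in\operatorname{conv}\{w_j:j\le i-2\}$, contrary to (2.1). Hence $h(x)\in\Gamma$, so $\chi(x)=1$ and $h(x)=\zeta(t(x)+3)$. By (2.1), this is possible only for $x\in U_{N-1}$. An infinite orthonormal sequence has no last segment, which proves the final assertion.

In $\mathbb R^k$, choose the $w_j$ independently and uniformly on the sphere, with $N=\lfloor e^{2ck}\rfloor$. A query with $\|x\|>2$ reveals only $w_0$. If $\langle x,w_j\rangle\le1/4$ for all $j>J$, the queried ball misses every $U_i$ with $i>J$. The answer is then the same as for the path truncated at $w_{J+4}$.

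Run the algorithm with its $n$th query answered from the path truncated at $w_{4n}$, and count its output as a last query. The $n$th query is independent of $w_j$ for $j>4(n-1)$. We use the cap bound $\Pr(\langle e,w_j\rangle>s)\le e^{-ks^2/2}$, valid for unit vectors $e$. For small $c$, a union bound over $O(N^2)$ events shows that, with probability tending to one, the following both hold:

- the $w_j$ are nearly orthogonal as required;
- for $n\le N/5$, the $n$th query has norm above $2$ or has inner product at most $1/4$ with every $w_j$, $j>4(n-1)$.

On this event the run agrees with the true run, and the output is not in $U_{N-1}$. □

**Lemma 2.4** *For every large $k$ there are $P=k^{O(1)}$, a Euclidean space $X$ of dimension at most $P$, and closed convex sets $K,K'$ in its ball of radius $P$, with the following property. To each $h\in\mathcal H_k$ correspond smooth functions $\varphi_1,\varphi_2$ on $X$ with $\|\nabla\varphi_i(0)\|,\|\nabla^2\varphi_i\|\le P$. A value of $\nabla\varphi_i$ costs at most $P$ queries to $h$. From any $1/P$-solution of*

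$$\mathrm{VI}\big((\nabla\varphi_1(p)+q,\ \nabla\varphi_2(q)-p),\ K\times K'\big) \tag{2.2}$$

*one finds a point with $\|V\|\le\varepsilon_0$ using at most $P$ further queries.*

*Proof* Put

$$J=\lceil2\sqrt k/\varepsilon_0\rceil,\qquad n=k^2,\qquad \delta=\frac{\varepsilon_0^2}{96\Lambda^2},\qquad \varepsilon=\frac{\delta}{4n+2}.$$

For $\nu=(j,r)\in\{1,\dots,k\}\times\{1,\dots,J\}$ and $-n\le l\le n$, let $x_{\nu l}$ and $y_{\nu l}$ range over the unit ball of $E$. Write $\xi_{\nu l}=x_{\nu l}-y_{\nu l}$ and $D_\nu=\sum_l\|\xi_{\nu l}\|^2$. Define

$$z_j=-1+\frac2J\sum_r\sigma(D_{jr}-5),\qquad s_{jr}=\sigma\Big(\frac J2\big(h_j(z)+1\big)-r+1\Big),$$

$$\Psi(x,y)=\sum_{\nu,l}\Big(s_\nu\langle V(x_{\nu l}),\xi_{\nu l}\rangle+\frac{l\delta}2\|\xi_{\nu l}\|^2\Big).$$

Consider an $\varepsilon$-solution for the mapping $(\nabla_x\Psi,-\nabla_y\Psi)$. With the indices omitted, its components at $(\nu,l)$ are

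$$s\big(V(x)+DV(x)^{\mathsf T}\xi\big)+\beta\xi\qquad\text{and}\qquad sV(x)+\beta\xi,$$

where

$$\beta=l\delta+\Delta_\nu,\qquad \Delta_\nu=2\sum_{\nu',l'}\frac{\partial s_{\nu'}}{\partial D_\nu}\langle V(x_{\nu'l'}),\xi_{\nu'l'}\rangle.$$

Testing $x_{\nu l}$ with $y_{\nu l}$, and conversely, gives

$$|\beta|\,\|\xi\|^2\le\varepsilon+4\Lambda s\|\xi\|. \tag{2.3}$$

Thus $\|\xi\|\le\varepsilon$ or $|\beta|\,\|\xi\|\le5\Lambda$. For fixed $\nu$ the numbers $\beta$ are spaced by $\delta$, so $\sum_l\|\xi_{\nu l}\|=O(\log n)$. Since $\partial s_{\nu'}/\partial D_\nu=O(1)$, we get $|\Delta_\nu|=O(kJ\log n)$. This is at most $n\delta-1$ for large $k$.

Suppose that $\|V(x_{\nu l})\|>\varepsilon_0$ for all $\nu,l$, since otherwise we are done. If $s_\nu=0$, we use (2.3) and the fact that at most one $l$ has $|\beta|<\delta/2$. This gives

$$D_\nu\le4+(2n+1)\,2\varepsilon/\delta=5.$$

If $s_\nu=1$, consider the indices $l$ with $|\beta|\le1$, of which there are at least $1/\delta$. Testing $x_{\nu l}$ with $h(x_{\nu l})$ gives $\|V\|^2\le\varepsilon+2\Lambda\|\xi\|\,\|V\|$. Hence $\|\xi\|\ge\varepsilon_0/(4\Lambda)$ for each such $l$, and $D_\nu\ge6$.

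So $\sigma(D_\nu-5)=s_\nu$ whenever $s_\nu\in\{0,1\}$. It follows that $|z_j-h_j(z)|\le2/J$ for all $j$, and therefore $\|V(z)\|\le\varepsilon_0$.

It remains to make the coupling bilinear. Let $y'$ be a copy of $y$ whose components range over balls of radius $2$. Cut $\Psi$ off outside a ball containing these ranges in its interior. Then some $R=k^{O(1)}$ bounds its first two derivatives and all the diameters. For $M\ge R$, consider

$$\Psi(x,y')+\tfrac M2\|y'-y\|^2,$$

with minimizing variables $(x,y')$ and maximizing variable $y$. At an $M^{-3}$-solution, put $g=\nabla_y\Psi(x,y')$ and test $y'$ with $y-g/M$. We obtain

$$\|g+M(y'-y)\|\le1/M,\qquad \|y'-y\|\le(R+1)/M.$$

Thus $(x,y)$ is an $O(R^3/M)$-solution for $\Psi$, which suffices for some $M=k^{O(1)}$. The new problem has the form (2.2) with

$$p=(x,y'),\quad q=(0,-My),\quad \varphi_1(p)=\Psi(x,y')+\tfrac M2\|y'\|^2,\quad \varphi_2(q)=-\tfrac1{2M}\|q\|^2.$$

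□

**Lemma 2.5** *Let a walk with products $\Pi,\Pi'$ lead from a pivot $o$ to a pivot $o'$. There are $t_0,\omega_0>0$ such that the following holds whenever $0<|\omega|\le\omega_0$.*

*Let $K,K'$ be nonempty closed convex sets in the ball of radius $P\ge1$ of a Hilbert space $X$. Let $\psi$ be smooth on $X^2$, with $\|\nabla\psi(0)\|\le P$ and $\|\nabla^2\psi\|\le t_0$. If $o\ne o'$, assume that $\psi(p,q)=\psi_1(p)+\psi_2(q)$. Then there is a gradient instance of (1.1) of size $O(P)$ in $X^r$, with $r=O(1)$, whose $\varepsilon$-solutions, for $\varepsilon\le1$, yield $O(P\sqrt\varepsilon)$-solutions of*

$$\mathrm{VI}\big(\nabla\psi(p,q)+\omega(\Pi q,\ \Pi'p),\ K\times K'\big). \tag{2.4}$$

*The sets $C_i$ and the linear recovery map do not depend on $\psi$. An evaluation of $F_i$ needs at most one evaluation of $\nabla\psi$.*

*Proof* *Step 1: several variables in one inequality.* We shall choose finitely many *sites* $s$, each with an index $i(s)$, a nonzero vector $v_s\in\mathbb R^r$ and a convex set $K_s\subset X$. Sites with the same index will have orthogonal vectors. In $H=\mathbb R^r\otimes X$, let

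$$C_i=\Big\{\sum_{i(s)=i}v_s\otimes z_s:\ z_s\in K_s\Big\}.$$

A convex function of the coordinates $(z_s)_{i(s)=i}$ extends to $H$ by orthogonal projection, and we take its gradient as $F_i$. In these coordinates, (1.1) is the variational inequality on $\prod_sK_s$ whose coupling matrix has entries $q_{i(s)i(s')}\langle v_s,v_{s'}\rangle$. The $\varepsilon$-solutions of the two problems correspond exactly. Including a term $c_s\|z_s\|^2/2$ in the convex function adds any $c_s\ge0$ to a diagonal entry.

*Step 2: the sites of a pivot.* Let $\mathcal I\ni o$ and $t$ be as in Definition 2.4. Apply Lemma 2.1 to $Q_{\mathcal I}+tI$ and write $G_{ij}=\langle v_i,v_j\rangle$. By minimality, all $v_i$ are nonzero. Put

$$c_i=-\sum_{j\in\mathcal I}q_{ij}G_{ij}\ge tG_{ii}>0.$$

Create a site $v_i$ for each $i\in\mathcal I$, and add $c_i$ to the diagonal for $i\ne o$. Call the variable at $o$ the *port* $p$, and call the other variables *auxiliary*.

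The auxiliary submatrix is diagonally stable. Indeed, $Q_{\mathcal I\setminus\{o\}}+tI$ is diagonally stable by minimality. The entrywise product of a positive definite matrix with a positive semidefinite matrix of positive diagonal is positive definite, and a nonnegative diagonal addition preserves this property.

The auxiliary rows vanish when all auxiliary variables equal $p$, and the port row then equals $-c_op$. So the Schur complement at the port is $-c_o<0$.

Repeat this construction for $o'$ in an orthogonal copy of the space of vectors. This gives a port $q$ with Schur complement $-c'_{o'}<0$.

*Step 3: the sites of the walk.* Take new orthonormal vectors $e_1,\dots,e_\ell$. For $0<j<\ell$, create an auxiliary site with index $i_j$ and vector $e_j+e_{j+1}$. Add diagonal terms large enough that the tridiagonal matrix $N$ of these sites has a positive definite symmetric part. For a small $\gamma>0$, add $\pm\gamma e_1$ to the vector of $p$ and $\gamma e_\ell$ to the vector of $q$. Consecutive indices of the walk differ, so sites with the same index are still orthogonal.

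Now eliminate all auxiliary variables. By the cofactor formula for the corner entries of $N^{-1}$, the Schur complement on $(p,q)$ is

$$\begin{pmatrix}-\tau&\omega\Pi\\ \omega\Pi'&-\tau'\end{pmatrix},\qquad \tau=c_o+O(\gamma^2),\quad \tau'=c'_{o'}+O(\gamma^2),\quad \omega=\pm\frac{(-1)^{\ell-1}\gamma^2}{\det N}.$$

Here $\det N=1$ if $\ell=1$. Every sufficiently small $\omega\ne0$ occurs.

Give the ports the sets $K,K'$ and the function

$$\tfrac\tau2\|p\|^2+\tfrac{\tau'}2\|q\|^2+\psi(p,q).$$

It is convex for $t_0=\min\{c_o,c'_{o'}\}/2$ and small $\gamma$. If $o\ne o'$, it splits between the two indices, as Step 1 requires.

*Step 4: approximate solutions.* Let $z$ denote the auxiliary variables. Let $z^*=z^*(p,q)$ be the value at which their rows vanish. Give each auxiliary variable a ball of radius $O(P)$ that contains its component of $z^*$ for all $(p,q)\in K\times K'$.

The auxiliary submatrix is diagonally stable and does not depend on $\gamma$. At an $\varepsilon$-solution, test each auxiliary variable with its component of $z^*$, and sum with the stabilizing weights. This gives $\|z-z^*\|^2=O(\varepsilon)$. The port rows therefore differ from the mapping in (2.4) by $O(\sqrt\varepsilon)$, which proves the lemma. □

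## 3 Main results

We first classify the coupling matrices and then apply the classification to system (1.2).

**Theorem 3.1** *Fix a real square matrix $Q$.*

(1) *If every block of $Q$ is of type M or type P, a deterministic projection method finds an $\varepsilon$-solution of every gradient instance of size $L$. Its number of evaluations and projections is polynomial in $L$ and $1/\varepsilon$, and is independent of $H$. If every block is of type M, the same holds for monotone instances.*

(2) *If some block is of neither type, there is $c>0$ such that, for all large $n$, finding $1/n$-solutions of gradient instances of size and dimension at most $n$ requires $\exp(n^c)$ evaluations.*

(3) *If some block is neither of type M nor symmetrizable, there are fixed $L,\varepsilon,c>0$ such that, for all large $d$, finding $\varepsilon$-solutions of gradient instances of size $L$ in $\mathbb R^d$ requires $e^{cd}$ evaluations. In every infinite-dimensional Hilbert space, some such instance has no $\varepsilon$-solution.*

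(4) *If some block is not of type M, the conclusions of* (3) *hold for monotone instances.*

*Proof* (1) Order the blocks so that each depends only on itself and on earlier blocks. Variables already computed enter later blocks as constant terms, which keeps their size $O(L)$. So it suffices to treat one block.

For type M, multiply the components $\Phi_i$ by the weights $d_i$. The resulting mapping is monotone and $O(L)$-Lipschitz. Add $\eta I$, where $\eta$ is a small multiple of $\varepsilon/L^2$. This changes the required accuracy by at most a fraction of $\varepsilon$. With a step of order $\eta/L^2$, the projection method contracts by a factor $1-c\eta^2/L^2$. Polynomially many steps therefore suffice.

For type P, write $F_i=\nabla f_i$. Let $p$ and $q$ collect the variables with $d_i>0$ and $d_i<0$, respectively. The function

$$\Psi(p,q)=\sum_id_if_i(x_i)+\tfrac12\sum_{i,j}d_iq_{ij}\langle x_i,x_j\rangle$$

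is concave in $q$, and $|D|\Phi=(\nabla_p\Psi,-\nabla_q\Psi)$. Following [10], put

$$g(p)=\max_q\big\{\Psi(p,q)-\tfrac\eta2\|q\|^2\big\}.$$

The maximizer $q(p)$ is $O(L/\eta)$-Lipschitz, and it can be approximated as in the previous paragraph. The gradient $\nabla g(p)=\nabla_p\Psi(p,q(p))$ has a Lipschitz constant $L'=O(L^2/\eta)$. A projected gradient step $p\mapsto p^+$, with step size $1/L'$ and gradient error $e$, satisfies

$$g(p^+)\le g(p)-\tfrac{L'}4\|p^+-p\|^2+\tfrac1{L'}\|e\|^2.$$

For all feasible $z$ it also satisfies

$$\langle\nabla g(p^+),p^+-z\rangle\le O(L)\big(L'\|p^+-p\|+\|e\|\big).$$

The oscillation of $g$ on the feasible set is $O(L^3)$. If $\|e\|$ is at most a small multiple of $\varepsilon/L$, one of polynomially many steps makes the last bound a small fraction of $\varepsilon$. That point $p^+$, together with an accurate approximation of $q(p^+)$, is an $\varepsilon$-solution.

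For the lower bounds, set $C_i=\{0\}$ outside the block in question. We may then assume that $Q$ is a single block.

(3) By Lemma 2.2, some pivot is the start of a closed walk with $\Pi\ne\Pi'$. Let $K=K'$ be the unit ball of $E$. With $h$ from Lemma 2.3 and $\eta=1/(2\Lambda)$, define

$$\varphi(p,q)=\tfrac12\|q\|^2-\eta\langle q,p\rangle+\eta\,\sigma(3-\|q\|^2)\langle q,h(p)\rangle. \tag{3.1}$$

Its Hessian is bounded by an absolute constant. Choose a small fixed $\omega$ with $\kappa=\omega(\Pi-\Pi')>0$, and apply Lemma 2.5 to

$$\psi=\kappa\varphi-\omega\Pi'\langle p,q\rangle.$$

On $K\times K'$, the mapping in (2.4) is

$$\kappa\big((I-\eta DV(p)^{\mathsf T})q,\ \ q-\eta V(p)\big).$$

Consider a $\kappa\delta$-solution. Testing $q$ with $\eta V(p)$ gives $\|q-\eta V(p)\|\le\sqrt\delta$. Testing $p$ with $h(p)$ then gives

$$\tfrac\eta2\|V(p)\|^2\le\delta+3\sqrt\delta.$$

For a small absolute constant $\delta$, this implies $\|V(p)\|\le\varepsilon_0$. The instance has size $O(1)$ and dimension $O(k)$, and each evaluation costs at most one query. Both assertions now follow from Lemma 2.3. The remaining dimensions are obtained by adding zero coordinates.

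(4) Use only the sites of one pivot, from Step 2 of Lemma 2.5. Give its port the unit ball and, in place of a gradient, the monotone mapping $c_o(I+V/\Lambda)$. After elimination, the port mapping is $c_oV/\Lambda$. Step 4 and the test point $h(p)$ show that every $\varepsilon$-solution satisfies $\|V(p)\|^2=O(\sqrt\varepsilon)$. Lemma 2.3 applies again.

(2) By (3), we may assume that $Q$ is symmetrizable. Take the walk in Lemma 2.2(3), and choose $\omega$ with $\omega\Pi>0>\omega\Pi'$. With the data of Lemma 2.4, put

$$\psi(p,q)=\omega\Pi\,\varphi_1(p)+|\omega\Pi'|\,\varphi_2(q).$$

Lemma 2.5 applies when $|\omega|$ is a small multiple of $1/P$. Problem (2.4) is then problem (2.2) with its two components multiplied by positive weights of order $1/P$. The size, the dimension, the reciprocal accuracy and the cost of an evaluation are all $k^{O(1)}$. Lemma 2.3 forces $e^{ck}/k^{O(1)}$ evaluations. Taking $k$ to be a small power of $n$ finishes the proof. □

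For two inequalities the criterion is a sign condition.

**Corollary 3.1** *Let $m=2$. Gradient instances fail to be solvable with polynomially many evaluations exactly when*

$$q_{11}<0,\qquad q_{22}<0,\qquad q_{12}q_{21}<0.$$

*Proof* Blocks of order one are of type P. If $q_{12}q_{21}>0$, positive weights symmetrize $Q$. If $q_{12}q_{21}<0$, the symmetrizing weights have opposite signs, so type P holds exactly when some diagonal entry is nonnegative. Type M requires both diagonal entries to be nonnegative. □

For system (1.2) we measure accuracy by

$$\operatorname{Res}(x,y)=\|x-P_C(y-\lambda T_1y)\|+\|y-P_C(x-\mu T_2x)\|.$$

Put $W=\operatorname{diag}(1,1,a,b)$ and $Q=Q_{a,b}$. Starting from any $w_0\in H^4$, consider the projection method

$$\begin{cases}z_n=(x_n,y_n,u_n,v_n)=\big(P_Cw_n^1,\ P_Cw_n^2,\ \lambda T_1(w_n^3/a),\ \mu T_2(w_n^4/b)\big),\\[2pt] w_{n+1}=\dfrac{1}{n+2}\,w_0+\dfrac{n+1}{n+2}\,(I-WQ)(I+WQ)^{-1}(2z_n-w_n).\end{cases} \tag{3.2}$$

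This is Halpern's iteration applied to the Peaceman–Rachford splitting of Lions and Mercier [20]. The only matrix to be inverted has order four.

**Theorem 3.2** *Let $\lambda,\mu,L_1,L_2>0$, and put $a=\lambda L_1$ and $b=\mu L_2$.*

(1) *Suppose that $a+b\le4$ and that each $T_i:H\to H$ is $1/L_i$-cocoercive. If $C$ is bounded, then* (1.2) *has a solution. Whenever* (1.2) *has a solution, the pairs $(x_n,y_n)$ in* (3.2) *converge strongly to one, and*

$$\operatorname{Res}(x_n,y_n)\le\frac{c_{a,b}\,\|w_0-w^*\|}{n+1}.$$

*Here $w^*=(I-WQ)(x^*,y^*,\lambda T_1y^*,\mu T_2x^*)$ for any solution $(x^*,y^*)$.*

(2) *Suppose that $a+b>4$. There are $\varepsilon,c>0$ such that, for every large $d$, finding $x,y\in C$ with $\operatorname{Res}(x,y)\le\varepsilon$ requires $e^{cd}$ evaluations on some known closed convex subset $C$ of the unit ball of $\mathbb R^d$. This holds even when each $T_i$ is the $L_i$-Lipschitz gradient of a strongly convex function. In every infinite-dimensional Hilbert space, there are such data with $\operatorname{Res}>\varepsilon$ on $C\times C$.*

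*Proof* For $z=(x,y,u,v)$, completing squares gives

$$\langle Qz,z\rangle=\Big(1-\frac{a+b}4\Big)\|x-y\|^2+\frac1a\Big\|u+\frac a2(x-y)\Big\|^2+\frac1b\Big\|v-\frac b2(x-y)\Big\|^2. \tag{3.3}$$

(1) Write the first line of (3.2) as $z=Jw$. Each of its four coordinate mappings is firmly nonexpansive. By (3.3), $Q$ is monotone. Hence

$$S=(I-WQ)(I+WQ)^{-1}(2J-I)$$

is nonexpansive in the norm $\langle w,W^{-1}w\rangle^{1/2}$. Direct calculation gives

$$J(z-WQz)=\big(P_C(y-u),\ P_C(x-v),\ \lambda T_1y,\ \mu T_2x\big)$$

and, for $z=Jw$,

$$w-(z-WQz)=\tfrac12(I+WQ)(w-Sw).$$

Thus the fixed points of $S$ are exactly the points $w^*$ in the statement, and $\operatorname{Res}(x,y)=O(\|w-Sw\|)$.

For a nonexpansive mapping with a fixed point, Halpern's iteration with these coefficients converges strongly to a fixed point [21]. It also satisfies $\|w_n-Sw_n\|\le2\|w_0-w^*\|/(n+1)$ [22], here in the weighted norm. This proves convergence and the rate.

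For existence, the operator $\mathcal A=W^{-1}(J^{-1}-I)$ is maximal monotone by Minty's theorem, and so is $\mathcal A+Q$. Its domain lies in $C\times C\times H\times H$. If $C$ is bounded, (3.3) shows that $\mathcal A+Q$ is coercive. It therefore has a zero $z$ [23]. Then $z=J(z-WQz)$, which gives a solution of (1.2).

(2) *The matrix.* The cycle $1\to3\to2\to4\to1$ shows that $Q$ is a single block. It is not symmetrizable, because $q_{13}\ne0=q_{31}$.

Suppose that $DQ+Q^{\mathsf T}D$ is positive semidefinite for a positive diagonal matrix $D$. Its quadratic form vanishes at $(1,1,0,0)$, so this vector lies in its kernel. That forces $d_1=d_2=d_3=d_4$, which contradicts (3.3). Hence $Q$ is not of type M.

The principal submatrix on $\{1,2\}$ is symmetric and positive semidefinite. A minimal set in Definition 2.4 must therefore contain $3$ or $4$. Use that index as the pivot in the proof of Theorem 3.1(3).

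*A system with two sets.* At indices $1$ and $2$, the construction uses only auxiliary terms $c_s\|z_s\|^2/2$. Since $q_{11}=q_{22}=1$, we can replace each such term by adding $\sqrt{c_s}$ times a new orthonormal vector to $v_s$. The resulting hard instance has $F_1=F_2=0$, $F_3=\nabla f_3$ and $F_4=\nabla f_4$. Define

$$Ay=\operatorname*{argmin}_{u\in C_3}\Big\{f_3(u)+\frac{\|u\|^2}{2a}-\langle y,u\rangle\Big\},\qquad Bx=\operatorname*{argmin}_{v\in C_4}\Big\{f_4(v)+\frac{\|v\|^2}{2b}-\langle x,v\rangle\Big\}.$$

These mappings are gradients of convex conjugates, with Lipschitz constants at most $a$ and $b$. Suppose that $x\in C_1$ and $y\in C_2$ satisfy

$$\|x-P_{C_1}(y-Ay)\|+\|y-P_{C_2}(x-Bx)\|\le\rho. \tag{3.4}$$

At $(x,y,Ay,Bx)$, the last two inequalities of (1.1) hold exactly. The first two hold up to $O(\rho)$, by the characterization of projections and the boundedness of the sets. So for small fixed $\rho$ we recover a point with $\|V\|\le\varepsilon_0$.

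We check that $A$ and $B$ can be evaluated exactly with one query. The only dependence on $h$ is through $\kappa$ times the last term of (3.1), whose gradient is $O(\kappa)$. First compute the minimizer without this term. By strong convexity, the true minimizer lies within $O(\kappa)$ of it. For small $\kappa$, their $p$-coordinates differ by less than $1/10$. One query thus reveals the objective on a region containing the true minimizer, and determines that minimizer.

*A single set.* In $H\times\mathbb R$, put

$$C=\operatorname{conv}\big(C_1\times\{1\}\ \cup\ C_2\times\{-1\}\big),\qquad \lambda T_1(y,s)=(Ay,-R),\qquad \mu T_2(x,s)=(Bx,R).$$

The set $C$ is weakly compact, and hence closed. Let $\pi=P_{C_1}w$. Then $P_C(w,t)=(\pi,1)$ whenever

$$\langle w-\pi,z-\pi\rangle\le2(t-1),\qquad\forall z\in C_2.$$

So, for a large constant $R$ and all points of $C$, the two projections in (1.2) are

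$$\big(P_{C_1}(y-Ay),\,1\big)\qquad\text{and}\qquad\big(P_{C_2}(x-Bx),\,-1\big).$$

If a pair has residual at most $\varepsilon$, the $H$-components of these two projections satisfy (3.4) with $\rho=O(\varepsilon)$. A fixed dilation puts $C$ in the unit ball and preserves the Lipschitz constants. Lemma 2.3 gives both conclusions for convex potentials.

Finally, carry out the construction with slightly smaller $a$ and $b$, and add $\delta I$ to $\lambda T_1$ and $\mu T_2$. For small fixed $\delta$, the potentials become strongly convex and the required Lipschitz bounds still hold. The residual changes by at most $2\delta$. □

In part (1), the plain iteration cannot replace (3.2). Take $a=1$, $b=3$, $C=H$, $T_1=0$ and $T_2=L_2I$. The composition of the two steps in (1.2) is then $-2I$.

The mappings in part (2) are strongly monotone, and hence relaxed cocoercive in the sense of [2, 3]. In finite dimensions these instances have solutions, by Brouwer's theorem. The difficulty therefore persists when the existence of a solution is assumed.

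**Corollary 3.2** *For all $\lambda,\mu,L_1>0$, the exponential lower bound and the infinite-dimensional nonexistence assertion of Theorem* 3.2(2) *hold for the class in which $T_1$ is monotone and $L_1$-Lipschitz and $T_2$ is constant.*

*Proof* For a small angle $\theta>0$, put

$$\kappa=\sin^2\theta,\qquad s=(1+\cos^2\theta)\tan\theta,\qquad \tau=\frac{\kappa\cos\theta}{\Lambda}.$$

In $E^2$, take

$$C_1=\{(z\cos\theta,z\sin\theta):\|z\|\le1\},\qquad C_2=\{(z,0):\|z\|\le1\},$$

together with $B=0$ and

$$A(\xi,\zeta)=\big(\kappa\xi+s\zeta,\ -s\xi+\kappa\zeta+\tau V(\xi/\cos\theta)\big).$$

The linear part of $A$ is $\kappa$-strongly monotone and the remaining term is $\kappa$-Lipschitz. So $A$ is monotone. Its Lipschitz constant is $O(\theta)$, which is at most $\lambda L_1$ for small $\theta$.

Since $(1-\kappa)\cos^2\theta+s\sin\theta\cos\theta=1$, the mapping $P_{C_1}(I-A)P_{C_2}$ acts on $C_1$ as

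$$z\longmapsto z-\tau\sin\theta\,V(z).$$

Thus (3.4), for small fixed $\rho$, implies $\|V(z)\|\le\varepsilon_0$. Pass to a single set as in Theorem 3.2, which makes $T_2$ constant, and apply Lemma 2.3. □
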